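# A Short Proof of the Variable Length Path Coupling Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the variable length path coupling theorem of Hayes and Vigoda. The theorem bounds the mixing time of a finite Markov chain whose neighboring states can be coupled, for a bounded random number of steps, so that their expected distance shrinks. The proof is one induction on transition probabilities, using linearity of expectation and the triangle inequality. It constructs no coupling and does not invoke the ordinary path coupling theorem. We obtain the original bound under the original hypotheses, which allow weighted metrics, non-Markovian couplings, and lengths that are not stopping times.

## 1 Introduction

### Overview

The path coupling theorem of Bubley and Dyer [3] bounds the mixing time of a Markov chain through a local test: two copies started at neighboring states should move closer, on average, in one step. Some chains fail this test but pass it when the copies are run until a well-chosen random time. Dyer et al. [5] were the first to exploit this. Hayes and Vigoda [6, Theorem 5] then proved a general theorem for couplings of random length.

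Their proof assembles the given partial couplings into a coupling of fixed length for every pair of states, and most of its work goes into defining and validating that coupling. We show that this can be skipped. The definition of a partial coupling is itself a linear identity among the transition probabilities, and the theorem follows from that identity in a few lines. (The statement is in Section 3, and the entire proof is in Sections 4.1 and 4.2.)

### Variable Length Path Coupling

Let $P$ be a transition matrix on a finite set $\Omega$, and let $d$ be the path metric of a connected graph on $\Omega$ with positive integer weights. Suppose that from each edge $(x,y)$ we can run two coupled copies of the chain for a random number $T\le M$ of steps, so that

$$\mathbb E\, d(X_T,Y_T)\le \beta\, d(x,y)$$

for a fixed $\beta<1$. One expects to gain a factor of $\beta$ in every $M$ steps. The obstacle is that $X_T$ and $Y_T$ need not be neighbors. If we join them by a path and restart the coupling on each edge, then different edges finish at different times.

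Hayes and Vigoda overcome this with a recursive construction. On an edge, their coupling of length $iM$ runs the partial coupling, then the coupling of length $(i-1)M$, then a padding coupling for the remaining $M-T$ steps. A composition lemma extends it to all pairs. One induction shows that the marginals are correct, a second bounds the probability of not coalescing, and the coupling inequality gives the mixing time.

Bordewich, Dyer and Karpinski gave two other arguments. The first [1], offered as a simpler proof, treats the case where $T$ is the first time the distance changes and each step has probability at least $p>0$ of stopping. It analyzes a branching family of games with a Chernoff bound. The second [2] treats stopping times of Markovian couplings. It builds a new metric to which ordinary path coupling applies, and for general stopping times it also tracks when each part of the path was last restarted. In that setting it recovers the bound of [6] up to constants [2, Remark 2.9]. Both papers also give improved bounds for unbounded stopping times, which we do not pursue. Olesker-Taylor [8, Theorem 5.1.3] adapted the result of [6] to a given coalescent coupling and a stopping time, by an induction using the strong Markov property.

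Our proof fixes a set $A\subseteq\Omega$ and studies the functions $f_t(x)=P^t(x,A)$. For an edge $(x,y)$ and $t\ge M$, the definition of a partial coupling gives

$$f_t(x)-f_t(y)=\mathbb E\big(f_{t-T}(X_T)-f_{t-T}(Y_T)\big).$$

A Lipschitz bound that holds for *all* times from $iM$ onward therefore improves by a factor of $\beta$ from time $(i+1)M$ onward. Along a path we now add numbers instead of composing couplings, so nothing has to be synchronized.

Two ingredients come from earlier work. The recursion, with one factor of $\beta$ per $M$ steps, is the one that Hayes and Vigoda use for non-coalescence probabilities [6, Section 4.2]. Viewing path coupling as contraction of Lipschitz constants is standard for a fixed number of steps; see Ollivier [9] and the references there, which go back to Dobrushin. What we add is the observation that the recursion holds for the transition probabilities themselves. This removes the padding, the composition lemma, the recursive construction, its proof of validity, and the coupling inequality.

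### Applications to Graph Colorings

Hayes and Vigoda applied their theorem to the Glauber dynamics for $k$-colorings of an $n$-vertex graph of maximum degree $\Delta$. They obtained mixing time $O(n\log n)$ when $k\ge1.953\Delta$, the girth is at least 5, and $\Delta$ is sufficiently large. Variable length couplings were later used by Chen et al. [4] to go below $11\Delta/6$ colors on general graphs. For recent progress on graphs of girth at least 7, see Jain, Mizgerd and Vigoda [7]. Such applications also need estimates specific to colorings, which we do not reprove. Our subject is the general theorem and its corollary for unbounded lengths.

## 2 Preliminaries

Let $P$ be the transition matrix of an ergodic Markov chain on a finite set $\Omega$ with at least two states, and let $\pi$ be its stationary distribution. For distributions $\mu,\nu$ on $\Omega$, write

$$d_{TV}(\mu,\nu)=\frac12\sum_{z\in\Omega}|\mu(z)-\nu(z)|=\max_{A\subseteq\Omega}\big(\mu(A)-\nu(A)\big).$$

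The maximum is attained at $A=\{z:\mu(z)>\nu(z)\}$. The mixing time is

$$\tau_{\rm mix}=\max_{x\in\Omega}\,\min\{t: d_{TV}(P^t(x,\cdot),\pi)\le 1/4\}.$$

Times are nonnegative integers, and $s\wedge t$ denotes $\min\{s,t\}$.

**Definition 1.** A *path-generating set* is the edge set $S$ of a connected undirected graph on $\Omega$, with a positive integer weight on each edge. We write $d$ for the shortest-path metric of this weighted graph, and $d_{\max}$ for its diameter.

We use two properties of $d$. Distinct states are at distance at least 1. Also, a shortest path $x=z_0,z_1,\dots,z_\ell=y$ in $(\Omega,S)$ satisfies

$$d(x,y)=\sum_{j=1}^{\ell}d(z_{j-1},z_j). \tag{1}$$

## 3 Variable-length Partial Coupling

### 3.1 Definition of Partial Couplings

A trajectory $X_0,\dots,X_T$ of random length yields a state at any fixed time $t$. If $T\ge t$, we take $X_t$. If $T<t$, we run the chain from $X_T$ for another $t-T$ steps. Hayes and Vigoda [6, Definition 3] ask that this state have distribution $P^t(X_0,\cdot)$. Given the trajectory, its distribution is $P^{t-(T\wedge t)}(X_{T\wedge t},\cdot)$, so their definition reads as follows.

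**Definition 2.** Let $S$ be a path-generating set. A *variable length partial coupling* assigns to each $(x,y)\in S$ a random finite sequence $(X_0,Y_0),\dots,(X_T,Y_T)$ in $\Omega\times\Omega$, starting at $(x,y)$, such that for every $t\ge0$,

$$P^t(x,\cdot)=\mathbb E\,P^{t-(T\wedge t)}(X_{T\wedge t},\cdot)
\quad\text{and}\quad
P^t(y,\cdot)=\mathbb E\,P^{t-(T\wedge t)}(Y_{T\wedge t},\cdot). \tag{2}$$

We write $\mathbb E_{x,y}$ and $\Pr_{x,y}$ to indicate the starting pair.

**Remark 3.** A Markovian coupling run until an almost surely finite stopping time satisfies (2), by the strong Markov property. We assume only (2), so the coupling may be non-Markovian and $T$ need not be a stopping time.

### 3.2 Statement of Results

The following is the main theorem of [6].

**Theorem 4** (Hayes and Vigoda [6, Theorem 5]). *Suppose a variable length partial coupling satisfies*

$$\beta:=\max_{(x,y)\in S}\frac{\mathbb E_{x,y}\,d(X_T,Y_T)}{d(x,y)}<1,$$

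*and let $M$ be the supremum of its possible lengths over all starting pairs. Then*

$$\tau_{\rm mix}\le M\left\lceil\frac{\ln(4d_{\max})}{1-\beta}\right\rceil .$$

When $M=\infty$ the bound is vacuous. As in [6], truncation gives a bound that covers this case.

**Corollary 5** (Hayes and Vigoda [6, Corollary 6]). *Suppose a variable length partial coupling has $\beta<1$. Let $W$ be the largest possible value of $d(X_t,Y_t)$, over all starting pairs and all $t\le T$. If the integer $M'\ge 0$ satisfies $\Pr_{x,y}(T>M')\le(1-\beta)/(2W)$ for every $(x,y)\in S$, then*

$$\tau_{\rm mix}\le 2M'\left\lceil\frac{\ln(4d_{\max})}{1-\beta}\right\rceil .$$

## 4 Proof of Theorem 4

We may assume $M<\infty$. Fix $A\subseteq\Omega$, and let $f_t(x)=P^t(x,A)$.

### 4.1 Contraction of transition probabilities

We show by induction on $i\ge0$ that

$$|f_t(x)-f_t(y)|\le\beta^i\,d(x,y)\qquad\text{for all }x,y\in\Omega\text{ and all }t\ge iM. \tag{3}$$

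For $i=0$ (with $\beta^0=1$), this holds because $0\le f_t\le1$ and distinct states are at distance at least 1.

Assume (3) for $i$. Let $t\ge(i+1)M$, and first let $(x,y)\in S$. Every outcome of the partial coupling has $t-T\ge iM$, and in particular $T\wedge t=T$. Hence

$$
\begin{aligned}
|f_t(x)-f_t(y)|
&=\big|\mathbb E_{x,y}\big(f_{t-T}(X_T)-f_{t-T}(Y_T)\big)\big| &&\text{by (2),}\\
&\le\beta^i\,\mathbb E_{x,y}\,d(X_T,Y_T) &&\text{by (3), applied to each outcome,}\\
&\le\beta^{i+1}\,d(x,y) &&\text{by the definition of }\beta.
\end{aligned}
$$

For arbitrary $x,y\in\Omega$, sum this bound over the edges of a shortest path from $x$ to $y$. The triangle inequality and (1) then give (3) for $i+1$.

### 4.2 Distance from stationarity

Let $N=\lceil\ln(4d_{\max})/(1-\beta)\rceil$ and $t=NM$. Stationarity gives $\pi(A)=\sum_y\pi(y)f_t(y)$. So by (3), for every $x\in\Omega$,

$$P^t(x,A)-\pi(A)=\sum_{y\in\Omega}\pi(y)\big(f_t(x)-f_t(y)\big)\le\beta^Nd_{\max}\le e^{-(1-\beta)N}d_{\max}\le\frac14 .$$

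Since $A$ was arbitrary, $\tau_{\rm mix}\le NM$. $\square$

### 4.3 Proof of Corollary 5

Following [6], cut the partial coupling off at length $T'=T\wedge M'$. We first check that (2) holds with $T'$ in place of $T$. For $t\le M'$ nothing changes, since $T'\wedge t=T\wedge t$. For $t>M'$, take (2) at time $M'$ and multiply on the right by $P^{t-M'}$. This gives

$$P^t(x,\cdot)=\mathbb E_{x,y}\,P^{t-T'}(X_{T'},\cdot),$$

and likewise for $y$. These are the required identities, because $T'\wedge t=T'$.

The cut affects the final pair only when $T>M'$, and then leaves it at distance at most $W$. Thus, for $(x,y)\in S$,

$$\mathbb E_{x,y}\,d(X_{T'},Y_{T'})\le\beta\,d(x,y)+W\,{\Pr}_{x,y}(T>M')\le\frac{1+\beta}{2}\,d(x,y),$$

where the last step uses $d(x,y)\ge1$. Theorem 4, applied to the shortened coupling, now yields

$$\tau_{\rm mix}\le M'\left\lceil\frac{2\ln(4d_{\max})}{1-\beta}\right\rceil\le2M'\left\lceil\frac{\ln(4d_{\max})}{1-\beta}\right\rceil. \qquad\square$$
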